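# WEAK CONTINGENT CONES IN WEAKLY COMPACTLY GENERATED SPACES: A DUAL CRITERION AND AN UNDECIDABLE CASE

Claude

*Autonomous unpublished manuscript*

**0. Introduction.** Difference quotients often converge weakly when they do not converge in norm. It is therefore useful to know how much the weak contingent cones $WK_C$ of a closed set $C$ reveal about the set. For ordinary contingent cones the basic result is Treiman's "lim inf" inclusion [**18**], which is valid in every Banach space. Borwein and Strojwas [**7**] obtained its weak counterpart

$$\text{(0.1)}\qquad \liminf_{x'\to x,\ x'\in C} WK_C(x')\subset T_C(x)$$

in reflexive spaces, where $T_C(x)$ is the Clarke tangent cone. They also proved that the opposite inclusion characterizes reflexivity. This leaves a question which we have not seen raised: *which spaces are characterized by* (0.1) *itself?*

Several sufficient conditions are known. The inclusion holds in Schur spaces by Treiman's theorem, and in Asplund spaces by the work of Fabian [**10**] and of Mordukhovich and Shao (see [**14**]). The Borwein–Preiss principle [**6**] yields it in spaces with a weak Hadamard smooth norm, and Borwein and Fitzpatrick [**5**] constructed such a norm on $L_1[0,1]$. Weak Hadamard differentiability of convex functions is studied further in [**4**] and [**11**].

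We answer the question for weakly compactly generated (WCG) spaces, and so for all separable spaces. In such a space, (0.1) holds for all closed sets if and only if every nonempty weak\* compact subset of the dual has a point at which its weak\* and Mackey topologies agree. The same condition is equivalent to an exact normal formula, to a formula for the star of a closed set, and to dense weak Hadamard subdifferentiability of all lower semicontinuous functions. When it fails, the exterior of some equivalent ball has the whole space as its weak contingent cone at every point. This happens, for example, in $C[0,1]$ and in the James tree space.

We then use the criterion to show that the question can be undecidable for an individual space. We define a separable space with an unconditional basis in which (0.1) fails for some closed set under the axiom of constructibility, and holds for all closed sets under Martin's axiom with the negation of the continuum hypothesis. It is also consistent that this space satisfies (0.1) and has no weak Hadamard smooth renorming. Thus the criterion cannot be replaced, in ZFC, by the existence of such a renorming.

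Sections 2 and 3 prove sufficiency of the criterion. Section 4 completes the characterization and gives examples, and Section 5 contains the independence result.

**1. Preliminaries.** Let $E$ be a nonzero real Banach space with closed unit ball $B$. We write $t_n\downarrow0$ when $t_n>0$ and $t_n\to0$. For a closed set $C\subset E$ with distance function $d_C$, and for $x\in C$, we use the following cones:

1) *the weak contingent cone* $WK_C(x)$, consisting of the weak limits of sequences $t_n^{-1}(c_n-x)$ with $c_n\in C$ and $t_n\downarrow0$;

2) *the weak pseudocontingent cone* $WP_C(x):=\overline{\mathrm{co}}\,WK_C(x)$;

3) *the Clarke tangent cone* $T_C(x)$, consisting of those $y$ for which $t_n^{-1}d_C(x_n+t_ny)\to0$ whenever $x_n\to x$ in $C$ and $t_n\downarrow0$;

4) *the Clarke normal cone* $N_C(x)$, the polar of the closed convex cone $T_C(x)$.

Limits of sets as $x'\to x$ are taken over $x'\in C$. The limit inferior refers to the norm, and $w^*\limsup$ is the set of sequential weak\* limits.

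As in [**7**], $x$ is *$WK$-proper* if $WK_C(x)\ne E$, and $C$ is *$WK$-pseudoconvex* if $C-x\subset WK_C(x)$ for all $x\in C$. The set $\operatorname{star}C$ consists of those $z\in C$ for which $[z,x]\subset C$ for all $x\in C$.

*Definition* 1.1. Let $f$ be finite at $x$. We call $x^*$ a *weak Hadamard subgradient*, and write $x^*\in\partial_wf(x)$, if

$$\liminf_n t_n^{-1}\big(f(x+t_nw_n)-f(x)\big)\ge\langle x^*,w\rangle$$

whenever $t_n\downarrow0$ and $w_n\to w$ weakly. If these quotients always converge to $\langle x^*,w\rangle$, then $f$ is *weak Hadamard differentiable* at $x$. By the Eberlein–Šmulian theorem, this means Gateaux differentiability uniformly on weakly compact sets of directions.

For $x\in C$, the members of $\partial_wd_C(x)$ have norm at most one and are nonpositive on $WP_C(x)$. Moreover

$$\text{(1.1)}\qquad w^*\limsup_{x'\to x}\partial_wd_C(x')\subset N_C(x).$$

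Indeed, if $x_n\to x$ in $C$, $x_n^*\in\partial_wd_C(x_n)$ and $y\in T_C(x)$, then $\langle x_n^*,y\rangle\le t_n^{-1}d_C(x_n+t_ny)+1/n$ for suitable $t_n\downarrow0$.

The *Mackey topology* on $E^*$ is that of uniform convergence on weakly compact subsets of $E$.

*Definition* 1.2. A *Mackey point* of a weak\* continuous map $\phi:P\to E^*$ is a point at which $\phi$ is continuous into the Mackey topology. A Mackey point of a set $Q\subset E^*$ is one of the identity map on $(Q,w^*)$. We say $E$ has the *Mackey point property* if every nonempty weak\* compact subset of $E^*$ has a Mackey point.

We shall rely on three known theorems.

THEOREM 1.1 (Borwein–Strojwas [**7**, Corollary 2.1]). *For every nonempty closed subset $C$ of a Banach space,* $\operatorname{star}C=\bigcap_{x\in C}(x+T_C(x))$.

THEOREM 1.2 (Amir–Lindenstrauss [**1**]). *A WCG space has an equivalent Gateaux smooth norm. It is the closed span of a family $(u_\gamma)_{\gamma\in\Gamma}$ of nonzero vectors such that $(\langle x^*,u_\gamma\rangle)_\gamma\in c_0(\Gamma)$ for every $x^*\in E^*$.*

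A family with the last property will be called *weakly null*. Together with $0$ it forms a weakly compact set.

Put $\theta(u):=(1+\|u\|^2)^{1/2}-1$. The next result is the Borwein–Preiss principle in the form [**8**, Theorem 2.5.2], with gauge $\theta(u-v)$.

THEOREM 1.3. *Let $F$ be proper, lower semicontinuous and bounded below on $E$. Let $\epsilon,\delta>0$ and $F(u_0)\le\inf F+\epsilon$. Then there are $x\in E$ and a bounded sequence $(b_i)$ such that $x$ minimizes $F+\delta\sum_{i\ge1}2^{-i}\theta(\cdot-b_i)$, and*

$$F(x)\le F(u_0),\qquad \theta(x-u_0)\le2\epsilon/\delta .$$

**2. Mackey points of maps on complete metric spaces.** Variational arguments produce families of functionals indexed by complete metric spaces, whereas Definition 1.2 concerns compact sets. To pass from one to the other, we perturb a given map so that the points added in taking the weak\* closure of its range cannot be Mackey points.

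THEOREM 2.1. *Let $E$ be a WCG space with the Mackey point property. Let $P$ be a nonempty completely metrizable space whose density is at most that of $E$. Then every bounded weak\* continuous map $\phi:P\to E^*$ has a Mackey point.*

*Proof.* In a Schur space weakly compact sets are compact, and every point is a Mackey point. So we may suppose that $E$ contains a normalized weakly null sequence, indexed by $\Gamma_0:=\mathbf N$.

We first reduce to a special $P$. Take $(u_\gamma)_{\gamma\in\Gamma}$ from Theorem 1.2, a complete metric on $P$, and a base $\mathcal U$ of nonempty open sets with $|\mathcal U|\le|\Gamma|$. Give $\mathcal U$ the discrete topology. The sequences $(U_n)$ with $\overline{U}_{n+1}\subset U_n$ and $\operatorname{diam}U_n\le1/n$ form a closed subset of $\mathcal U^{\mathbf N}$. The map $\pi$ which sends such a sequence to its point of intersection is continuous. It is also open, since it maps the cylinder determined by $U_1,\dots,U_n$ onto $U_n$. Hence $\pi$ sends Mackey points of $\phi\circ\pi$ to Mackey points of $\phi$. We may thus suppose that $P$ is closed in $\Gamma^{\mathbf N}$.

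For $k\ge1$ let $\Gamma_k:=\{\gamma:\|u_\gamma\|\ge1/k\}$. After scaling, fix $o\in\Gamma_1$. The discrete space $\Gamma$ embeds as a closed subset of $\prod_{k\ge0}\Gamma_k$: if $k\ge1$ is least with $\gamma\in\Gamma_k$, put $k$ in coordinate $0$, put $\gamma$ in coordinate $k$, and put $o$ elsewhere. Consequently we may suppose that $P$ is closed in a product $\prod_{n\ge1}I_n$ of discrete spaces, each of which indexes a weakly null family of *unit* vectors.

For $p\in P$ let $e_n(p)$ be the unit vector indexed by $p_n$. Let $e_n^*(p)$ be a norm one functional, depending only on $p_n$, which takes the value $1$ at $e_n(p)$.

Starting from $\psi_0:=\phi$, we define weak\* continuous maps $\psi_n$. The function $\alpha_n(p):=\langle\psi_{n-1}(p),e_n(p)\rangle$ is continuous. Since $P$ is ultrametrizable, the disjoint closed sets $\{\alpha_n\ge4^{-n}\}$ and $\{\alpha_n\le-4^{-n}\}$ are separated by a clopen set. Hence there is a continuous $s_n:P\to\{-1,1\}$ with $s_n\alpha_n\ge-4^{-n}$. Set

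$$\psi_n:=\psi_{n-1}+3\cdot4^{-n}s_ne_n^*,\qquad \psi:=\lim_n\psi_n .$$

Then $\psi-\phi$ is bounded and norm continuous. Since $\sum_{m>n}3\cdot4^{-m}=4^{-n}$, we have

$$\text{(2.1)}\qquad |\langle\psi(p),e_n(p)\rangle|\ge4^{-n}\quad\text{for all }p\text{ and }n.$$

Let $x^*$ be a Mackey point of the weak\* closure of $\psi(P)$. Choose an ultrafilter on $P$ along which $\psi\to x^*$ weak\*, and therefore in the Mackey topology. For each $n$, (2.1) shows that $|\langle x^*,e_n(p)\rangle|>4^{-n}/2$ on a member of the ultrafilter. Only finitely many values of $p_n$ satisfy this inequality. So the ultrafilter converges in every coordinate, and hence to some $\bar p\in P$.

It follows that $x^*=\psi(\bar p)$, so $\bar p$ is a Mackey point of $\psi$. As $\psi-\phi$ is norm continuous, it is also a Mackey point of $\phi$. ∎

**3. Weak Hadamard subgradients and the normal formula.** In this section $E$ is WCG and carries a Gateaux smooth norm. Then $\theta$ is convex, $1$-Lipschitz and Gateaux differentiable, so $\theta'$ is norm to weak\* continuous.

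We work with a complete space of perturbations, as Deville, Godefroy and Zizler do in [**9**]. Its topology is chosen so that translating a perturbation is a continuous operation. For $\mu=((\lambda_i),(a_i))$ in the topological product $\ell_1^+\times E^{\mathbf N}$, put

$$|\mu|:=\sum_i\lambda_i,\qquad g_\mu(u):=\sum_i\lambda_i\big(\theta(u-a_i)-\theta(-a_i)\big).$$

The function $g_\mu$ is $|\mu|$-Lipschitz and Gateaux differentiable. By dominated convergence, $g_\mu(u)$ is continuous in $(u,\mu)$, and $g'_\mu(u)$ is weak\* continuous in $(u,\mu)$.

For a proper lower semicontinuous $f:E\to(-\infty,+\infty]$ define

$$P_f:=\{(x,\mu): x\text{ minimizes }f+g_\mu\},\qquad \phi(x,\mu):=-g_\mu'(x).$$

The set $P_f$ is closed in $E\times\ell_1^+\times E^{\mathbf N}$, and $\|\phi(x,\mu)\|\le|\mu|$. Applying Theorem 2.1 to open subsets of $P_f$ on which $|\mu|$ is bounded, we obtain:

(3.1) *If $E$ has the Mackey point property, the Mackey points of $\phi$ are dense in $P_f$.*

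The following lemma is a mean value argument in the manner of Zagrodny [**19**], arranged so that its outcome lies in $P_f$.

LEMMA 1. *Let $\mu=((\lambda_i),(a_i))$, $u_0,w\in E$, $t>0$ and $\beta\in\mathbf R$ satisfy*

$$\text{(3.2)}\qquad f(u_0)+g_\mu(u_0-tw)-\beta t<\inf(f+g_\mu).$$

*Then for any $\delta>0$ and $n\in\mathbf N$ there are $(x,\nu)\in P_f$ and $s\in(0,t]$ such that*

(i) *$|\nu|=|\mu|+\delta$, and the first $n$ terms of $\nu$ are $(\lambda_i,a_i+sw)$;*

(ii) $\theta(x-u_0)\le2t(|\mu|\,\|w\|+|\beta|)/\delta$;

(iii) $\langle\phi(x,\nu),w\rangle\le\beta+\delta\|w\|$.

*Proof.* Let $m:=\inf(f+g_\mu)$ and $\epsilon:=t(|\mu|\,\|w\|+|\beta|)$. The function

$$F(u):=f(u)+\min_{0\le s\le t}\big(g_\mu(u-sw)-\beta s\big)$$

is lower semicontinuous, and $m-\epsilon\le\inf F\le F(u_0)<m$. Take $x$ and $(b_i)$ from Theorem 1.3. Then (ii) holds.

Let $s$ attain the minimum in the definition of $F(x)$. Since $F(x)<m$, we have $s>0$. The derivative with respect to $s$ is therefore nonpositive, that is,

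$$\text{(3.3)}\qquad \langle-g'_\mu(x-sw),w\rangle\le\beta .$$

The function $f+g_\mu(\cdot-sw)-\beta s$ majorizes $F$ and equals it at $x$. Hence $x$ minimizes

$$f+g_\mu(\cdot-sw)+\delta\sum_i2^{-i}\theta(\cdot-b_i).$$

Up to a constant this is $f+g_\nu$, where $\nu$ lists the terms $(\lambda_i,a_i+sw)$ and $(2^{-i}\delta,b_i)$ in any order satisfying (i). Finally, (3.3) gives (iii). ∎

PROPOSITION 3.1. *Let $(x,\mu)\in P_f$ be a Mackey point of $\phi$. For $L>|\mu|$ put $f_L(z):=\inf_u(f(u)+L\|u-z\|)$. Then*

$$\phi(x,\mu)\in\partial_wf_L(x)\subset\partial_wf(x).$$

*Proof.* Write $x^*:=\phi(x,\mu)$. We have

$$\text{(3.4)}\qquad f(u)\ge f(x)-|\mu|\,\|u-x\|\quad\text{for all }u.$$

Thus $f_L(x)=f(x)$, and the inclusion follows from $f_L\le f$.

Suppose $x^*\notin\partial_wf_L(x)$. Then there are $t_n\downarrow0$, a sequence $w_n\to w$ weakly, a number $\beta<\langle x^*,w\rangle$ and points $u_n$ such that

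$$f(u_n)+L\|u_n-x-t_nw_n\|<f(x)+\beta t_n .$$

By (3.4) and $L>|\mu|$, we have $u_n\to x$. Since $g_\mu$ is $L$-Lipschitz, (3.2) holds for $u_n,w_n,t_n,\beta$.

Apply Lemma 1 with $\delta=t_n^{1/2}$ and the integer $n$, obtaining $(x_n,\nu_n)\in P_f$. By (ii), $x_n\to x$. By (i), $\nu_n\to\mu$, since the centres converge coordinatewise and the $\ell_1$ distance between the weights is at most $2\sum_{i>n}\lambda_i+t_n^{1/2}$.

Therefore $\phi(x_n,\nu_n)\to x^*$ uniformly on the weakly compact set $\{w,w_1,w_2,\dots\}$. It follows that

$$\langle\phi(x_n,\nu_n),w_n\rangle\to\langle x^*,w\rangle>\beta,$$

which contradicts (iii). ∎

THEOREM 3.1. *Let $E$ be a WCG space with the Mackey point property. Then every proper lower semicontinuous function on $E$ has weak Hadamard subgradients on a dense subset of its domain. For every closed $C\subset E$ and $x\in C$,*

$$\text{(3.5)}\qquad N_C(x)=\overline{\mathrm{co}}^{\,w^*}\Big(\mathbf R^+\cdot w^*\limsup_{x'\to x}\partial_wd_C(x')\Big).$$

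*Proof.* The distance functions of two equivalent norms vanish on $C$ and are bounded by multiples of each other. So neither assertion depends on the norm, and we may use a smooth one.

Let $f(u_0)<\infty$. For small $r>0$, $f$ is bounded below on $u_0+rB$. Redefine it to be $+\infty$ outside this ball. Theorem 1.3 with large $\delta$ shows that the open set $\{(x,\mu)\in P_f:\|x-u_0\|<r\}$ is nonempty. The first assertion now follows from (3.1) and Proposition 3.1.

In view of (1.1) and the bipolar theorem, (3.5) will follow if for each $y\notin T_C(x)$ we find a member of the limit superior which is positive at $y$. Replacing $y$ by a positive multiple, choose $x_k\to x$ in $C$ and $t_k\downarrow0$ with $d_C(x_k+t_ky)\ge3t_k$.

Fix $k$, and let $f$ be the indicator function of $D:=t_k^{-1}(C-x_k)$. Then $0\in D$ and $\|y\|\ge d_D(y)\ge3$. Let $\mu$ have the single term $(1,y)$ of nonzero weight. Since $\theta(u-y)\ge\sqrt{10}-1>2$ on $D$, (3.2) holds with $u_0=0$, $w=-y$, $t=1$ and $\beta=-2$.

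Put $R:=1+2\|y\|(\|y\|+2)$. Lemma 1 with $\delta=1/\|y\|$ shows that the open set

$$\{(u,\nu)\in P_f:\ \theta(u)<R,\ |\nu|<2,\ \langle\phi(u,\nu),y\rangle>1/2\}$$

is nonempty. Choose a Mackey point $(u_k,\nu_k)$ in it. By Proposition 3.1 with $L=2$,

$$x_k^*:=\tfrac12\phi(u_k,\nu_k)\in\partial_wd_D(u_k)=\partial_wd_C(x_k+t_ku_k).$$

As $R$ is independent of $k$, the points $x_k+t_ku_k\in C$ tend to $x$. The dual ball of a WCG space is weak\* sequentially compact [**1**]. So a subsequence of $(x_k^*)$ converges weak\* to some $x^*$, and $\langle x^*,y\rangle\ge1/4$. ∎

**4. "Lim inf" inclusions, stars and proper points.** We turn to the converse, for which $E$ may be any Banach space.

*Definition* 4.1. Let $Q\subset E^*$ be nonempty and weak\* compact, with support function $s_Q$. We call $Q$ *weakly rough* if for every $x\in E$ there are $x_n^*\in Q$ and a weakly null sequence $(h_n)$ such that

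$$\langle x_n^*,x\rangle\to s_Q(x)\quad\text{and}\quad\langle x_n^*,h_n\rangle\ge1 .$$

LEMMA 2. *A nonempty weak\* compact set $Q$ without Mackey points is weakly rough. If $E$ contains no copy of $\ell_1$, it suffices that $Q$ have no point of weak\* to norm continuity.*

*Proof.* Given $x$, choose $x^*\in Q$ with $\langle x^*,x\rangle=s_Q(x)$. There is a set $W$, weakly compact in the first case and a ball in the second, such that every weak\* neighbourhood of $x^*$ contains some $z^*\in Q$ with $\sup_W(z^*-x^*)>2$. Choose inductively $x_n^*\in Q$ and $w_n\in W$ with

$$\langle x_n^*-x^*,w_n\rangle>2,\qquad|\langle x_n^*-x^*,v\rangle|<1/n\quad\text{for }v=x,w_1,\dots,w_{n-1}.$$

By the Eberlein–Šmulian theorem, or by Rosenthal's $\ell_1$ theorem, we may suppose $(w_n)$ weakly Cauchy. As in [**17**], we take differences. The sequence $h_n:=w_n-w_{n-1}$ is weakly null, and $\langle x_n^*,h_n\rangle\ge1$ for large $n$. ∎

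PROPOSITION 4.1. *If $E^*$ contains a weakly rough set, then $E$ has an equivalent norm $q$ such that*

(i) *$q$ is nowhere weak Hadamard differentiable;*

(ii) *the closed set $\{q\ge1\}$ has no $WK$-proper point;*

(iii) *the sphere $\{q=1\}$ is $WK$-pseudoconvex.*

*Proof.* Let $Q$ be weakly rough, and put $q(x):=\|x\|+s_Q(x)+s_Q(-x)$. Given $x$, take $x_n^*$ and $h_n$ from Definition 4.1. Choose $t_n\downarrow0$ so slowly that $s_Q(x)-\langle x_n^*,x\rangle=o(t_n)$. For $\lambda\ge0$,

$$s_Q(x+t_n\lambda h_n)\ge s_Q(x)+\lambda t_n-o(t_n).$$

The continuous convex function $q-s_Q$ has a subgradient at $x$, whose values at $h_n$ tend to zero. Hence for every $y\in E$,

$$\text{(4.1)}\qquad\liminf_nt_n^{-1}\big(q(x+t_n(y+\lambda h_n))-q(x)\big)\ge\lambda-q(y).$$

Taking $y=0$ proves (i), and taking $\lambda>q(y)$ proves (ii).

For (iii), let $q(x)=q(x+y)=1$ and $\lambda>q(y)$. For large $n$ we have $q(x+t_ny)\le1$. By (4.1) and continuity, $q(x+t_n(y+\lambda_nh_n))=1$ for some $\lambda_n\in[0,\lambda]$. As $y+\lambda_nh_n\to y$ weakly, (iii) follows. ∎

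THEOREM 4.1. *Let $E$ be a WCG Banach space. The following are equivalent, where $C$ ranges over the nonempty closed subsets of $E$ and $x$ over $C$.*

1) *$E$ has the Mackey point property.*

2) *The normal formula* (3.5) *always holds.*

3) *Always $\liminf_{x'\to x}WP_C(x')\subset T_C(x)$.*

4) *Always $\liminf_{x'\to x}WK_C(x')\subset T_C(x)$.*

5) *Always $\operatorname{star}C=\bigcap_{x\in C}(x+WK_C(x))$.*

6) *Every $WK$-pseudoconvex $C$ is convex.*

7) *Every $C\ne E$ has a $WK$-proper point.*

8) *Every proper lower semicontinuous function on $E$ has weak Hadamard subgradients on a dense subset of its domain.*

9) *Every equivalent norm on $E$ is weak Hadamard differentiable at some point.*

*Proof.* By Theorem 3.1, 1) implies 2) and 8). The remaining steps are valid in every Banach space.

Assume 2), and let $y\in\liminf WP_C(x')$. Suppose $x_n\to x$ in $C$ and $x_n^*\in\partial_wd_C(x_n)$. Choose $y_n\in WP_C(x_n)$ with $y_n\to y$. Then $\langle x_n^*,y\rangle\le\|y-y_n\|\to0$. By (3.5), every member of $N_C(x)$ is nonpositive at $y$, so $y\in T_C(x)$. Thus 2) implies 3), which implies 4).

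Assume 4). If $z-x'\in WK_C(x')$ for all $x'\in C$, then $z-x\in T_C(x)$ for all $x\in C$. Since $T_C(x)\subset WK_C(x)$, Theorem 1.1 gives 5). Clearly 5) implies both 6) and 7).

Assume 8), and let $q$ be an equivalent norm. There are $x$ and $x^*$ with $-x^*\in\partial_w(-q)(x)$. Any subgradient of the convex function $q$ at $x$ must equal $x^*$, and it supplies the opposite inequality in Definition 1.1. This proves 9).

Finally, by Proposition 4.1 each of 6), 7) and 9) excludes weakly rough sets. By Lemma 2, each therefore implies 1). ∎

Some restriction on $E$ is needed. If $\Gamma$ is uncountable, the Schur space $\ell_1(\Gamma)$ satisfies 1) and 4), while its norm is nowhere Gateaux differentiable. For two classes of spaces, however, weak compact generation can be dispensed with.

COROLLARY 4.1. *Suppose that $E$ contains no copy of $\ell_1$, or that $E=C(\Omega)$ with $\Omega$ compact Hausdorff. Then each of* 2)–9) *holds if and only if $E$ is an Asplund space.*

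*Proof.* In an Asplund space, 8) holds even with Fréchet subgradients [**10**]. So does (3.5), by [**14**, Theorem 3.57 and Corollary 1.96]; together with (1.1) this gives 2). The other conditions follow as above.

If $E$ is not Asplund, it suffices to find a weakly rough set. We use the standard descriptions of Asplund spaces in [**9**]. Some nonempty weak\* compact subset of $E^*$ has no point of weak\* to norm continuity, so Lemma 2 settles the first case.

In the second case $\Omega$ has a nonempty perfect subset $S$. Given $x$, choose distinct $\omega_n\in S$ with $x(\omega_n)\to\max_Sx$. A subsequence has pairwise disjoint neighbourhoods. Urysohn functions supported in them are weakly null, and they show that $\{\delta_\omega:\omega\in S\}$ is weakly rough. ∎

For condition 9) in these spaces, compare [**4**] and [**5**].

Let $\Delta:=\{0,1\}^{\mathbf N}$, and let $\tau^n$ denote $\tau\in\Delta$ with its $n$th digit changed. Since $\tau^n\to\tau$, the following test is immediate.

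(4.2) *Let $\phi:\Delta\to E^*$ be weak\* continuous. Suppose that for each $\tau$ there is a weakly null $(h_n)$ with $\langle\phi(\tau^n),h_n\rangle=1$. Then $\phi(\Delta)$ is weakly rough.*

*Example* 4.1. *Inclusion* (0.1) *holds in every closed separable subspace of $C[0,1]^*$, but not in $C[0,1]^*$.*

Let $m$ be a finite measure and let $W\subset L_1(m)$ be the unit ball of $L_\infty(m)$. By Namioka's theorem [**16**], every nonempty weak\* compact subset of $L_1(m)^*$ has a point at which weak\* convergence in that set implies uniform convergence on $W$. This is a Mackey point, because every weakly compact set lies, for each $\epsilon>0$, in some $nW+\epsilon B$. So $L_1(m)$ satisfies 1)–9), as could also be deduced from [**5**]. Inclusion (0.1) passes to closed subspaces, and each separable subspace of $C[0,1]^*$ lies in some $L_1(m)$.

On the other hand, there are continuum many mutually singular nonatomic measures on $[0,1]$. Hence $C[0,1]^*$ contains a copy of the $\ell_1$-sum $Y$ of spaces $\ell_2$ indexed by $\Delta$. Define $\phi(\tau)\in Y^*$ to have component $0$ at $\tau$, and component $e_n$ at each $\sigma$ which first differs from $\tau$ in place $n$. Then (4.2) applies, with $h_n$ the vector $e_n$ in the component $\tau$. By Proposition 4.1, (0.1) fails in $Y$.

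In [**7**, Corollary 4.1], the star formula 5) is proved, even with $WP_C$, for closed boundedly relatively weakly compact sets in spaces with a Fréchet differentiable Kadec norm. The next example shows that the assumption on the space cannot be dropped.

*Example* 4.2. *Formula* 5) *fails for a norm closed, relatively weakly compact subset of $\mathbf R\times C(\Delta)$.*

Let $(r_n)$ list each of $1/2,1/3,\dots$ infinitely often. For $\sigma$ in the compact set $\{\sigma\in\Delta:\sum r_n\sigma_n\le1\}$ put

$$z_\sigma:=\sum_n r_n\sigma_n1_{[\sigma|n]},$$

where $[\sigma|n]$ is the cylinder given by the first $n$ digits. Then $\|z_\sigma\|=\sum r_n\sigma_n$. The map $\sigma\mapsto z_\sigma$ is bounded and pointwise continuous, so its range $Z$ is weakly compact. Consequently

$$C:=\{(1-\|z\|)(1,z):z\in Z\}$$

is relatively weakly compact and norm closed. It contains $0$ and $(1,0)$ but not $(1/2,0)$. Thus $0\notin\operatorname{star}C$.

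Let $z=z_\sigma$ have norm less than one, and let $c$ be the corresponding point of $C$. For large $k$ choose $n\ge k$ with $r_n=1/k$ and $\sum_{j\ge n}r_j\sigma_j<k^{-2}$; in particular $\sigma_n=0$. Let $z_k\in Z$ and $c_k\in C$ correspond to $(\sigma_1,\dots,\sigma_{n-1},1,0,0,\dots)$. Then

$$z_k=z+k^{-1}h_k+O(k^{-2}),\qquad\|z_k\|=\|z\|+k^{-1}+O(k^{-2}),$$

where the $h_k$ are characteristic functions tending pointwise, and so weakly, to zero. Therefore $k(c_k-c)\to-(1,z)$ weakly. It follows that $0\in c+WK_C(c)$ for every $c\in C$.

**5. A separable space in which the inclusion is undecidable.** We write $V=L$ for the axiom of constructibility, MA for Martin's axiom and CH for the continuum hypothesis.

THEOREM 5.1. *There is a separable Banach space $E$ with an unconditional basis, defined explicitly from a recursive tree, with the following properties.*

(i) *If $V=L$, then $E$ satisfies none of* 1)–9).

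(ii) *If MA holds and CH fails, then $E$ satisfies all of* 1)–9).

(iii) *If $\omega_1^L=\omega_1$, then no equivalent norm on $E$ is weak Hadamard differentiable at every nonzero point.*

The space is built on a tree whose branches carry Tsirelson type spaces associated with compact families of sets, as in Argyros and Deliyanni [**2**]. Kurka [**13**] used such spaces to encode analytic sets. Coanalytic sets were used to control weakly compact sets, and to obtain consistency results about them, by Avilés, Plebanek and Rodríguez [**3**].

Let $\Sigma:=\{0,1\}^2$, so that $\Sigma^{\mathbf N}=\Delta\times\Delta$. The set of constructible points of $\Delta$ is lightface $\Sigma^1_2$. By the Novikov–Kondô–Addison uniformization theorem, it is the one-to-one projection of a lightface $\Pi^1_1$ set $A\subset\Delta\times\Delta$ onto the first factor. Thus there is a fixed recursive tree $R$ on $\Sigma\times\mathbf N$ such that

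$$\sigma\notin A\iff\text{there is }u\in\mathbf N^{\mathbf N}\text{ with }(\sigma|k,u|k)\in R\text{ for all }k.$$

These are theorems of ZFC, as is the inequality $|A|\le\aleph_1$; see [**12**] and [**15**].

For $\sigma\in\Sigma^{\mathbf N}$ let $\mathcal M_\sigma$ consist of the finite or infinite sets $M=\{m_1<m_2<\cdots\}\subset\mathbf N$ with the following property: for every positive integer $k\le|M|$ there is $u\in\mathbf N^k$ such that $(\sigma|k,u)\in R$ and $u_i\le m_i$ for $i\le k$. This family is compact in $2^{\mathbf N}$ and closed under taking initial segments. If $\sigma\in A$, König's lemma shows that all its members are finite.

Let $D_\sigma$ be the smallest set of finitely supported sequences such that:

(a) it contains $\lambda e_n^*$ whenever $|\lambda|\le1$;

(b) it contains $\frac12(f_1+\dots+f_k)$ whenever $\{m_1<\dots<m_k\}\in\mathcal M_\sigma$ and each $f_i\in D_\sigma$ is supported in $[m_i,m_{i+1})$, where $m_{k+1}=\infty$.

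By induction, $D_\sigma$ is solid. Let $X_\sigma$ be the completion of $c_{00}$ in the norm $\|x\|_\sigma:=\sup_{f\in D_\sigma}\langle f,x\rangle$. We regard its dual ball $B_\sigma^*$ as a set of sequences. Rule (b) gives $\|x\|_\sigma\ge\frac12\sum_i\|x1_{[m_i,m_{i+1})}\|_\sigma$, and hence:

(5.1) *If $\{m_1<m_2<\cdots\}\in\mathcal M_\sigma$ and $f_i\in B^*_\sigma$ is supported in $[m_i,m_{i+1})$, then $\frac12\sum f_i\in B_\sigma^*$.*

Note also that the members of $D_\sigma$ supported in $[1,n]$ depend only on $\sigma|n$. The same is therefore true of $B_\sigma^*$.

LEMMA 3. *If $\sigma\in A$, the unit vector basis of $X_\sigma$ is shrinking.*

*Proof.* Let $\overline D$ be the pointwise closure of $D_\sigma$. We claim that each $f\in\overline D$ agrees, from some coordinate on, with $g/2$ for some $g\in\overline D$.

If $f$ is a limit of elements of type (a), take $g=0$. Otherwise $f=\lim f^j$, where $f^j$ is formed by (b) from a set $M^j$. We may suppose that $M^j$ converges to a member $M$ of $\mathcal M_\sigma$, which is finite. Take $m$ beyond $M$. Let $g^j$ be the piece of $f^j$ whose interval contains $m$, or $0$ if there is none. For every $n$ we have $f^j=g^j/2$ on $[m,n]$ when $j$ is large. Any cluster point $g$ of $(g^j)$ proves the claim.

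For a bounded block sequence $(y_n)$ put $c:=\sup_{f\in\overline D}\limsup_n|\langle f,y_n\rangle|$. The claim gives $c\le c/2$, so $c=0$. Since $X_\sigma$ embeds isometrically in $C(\overline D)$, dominated convergence shows that $(y_n)$ is weakly null. ∎

Let $\mathcal T:=\bigcup_{n\ge1}\Sigma^n$, and let $\mathcal T_s$ be the set of nodes extending $s$. Put

$$G:=\{f\in\mathbf R^{\mathcal T}:(f(\sigma|n))_n\in B_\sigma^*\text{ for every }\sigma\in\Sigma^{\mathbf N}\}.$$

We define $E$ to be the completion of $c_{00}(\mathcal T)$ in the norm $\|x\|:=\sup_{f\in G}\langle f,x\rangle$. The unit vectors $e_s$ form a normalized $1$-unconditional basis with two further properties.

(5.2) *For each $\sigma$, the vectors $(e_{\sigma|n})_n$ are isometrically equivalent to the basis of $X_\sigma$.*

(5.3) *If $x_1,\dots,x_k$ are such that no branch meets the supports of two of them, then $\|\sum x_i\|=\sum\|x_i\|$.*

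For (5.2), a member of $B^*_\sigma$, placed on the branch $\sigma$ and extended by zero, lies in $G$ by the remark following (5.1). For (5.3), members of $G$ supported on the respective supports have their sum in $G$.

For $F\subset\Sigma^{\mathbf N}$, let $\mathcal T(F)$ be the set of nodes lying on branches in $F$.

LEMMA 4. *Suppose $|A|<2^{\aleph_0}$. Every weakly null sequence in $E$ has a subsequence $(h_n)$ such that for each $\epsilon>0$ there is a finite $F\subset A$ with*

$$\limsup_n\|h_n1_{\mathcal T\setminus\mathcal T(F)}\|\le2\epsilon .$$

*Proof.* After passing to a subsequence and making a norm null perturbation, we may suppose that $h_n$ is supported on levels $[k_n,k_{n+1})$, where $k_1<k_2<\cdots$. We may also suppose that $\lim_n\|h_n1_{\mathcal T_s}\|$ exists for every $s$. By (5.3), these limits are the values on cylinders of a finite Borel measure $\nu$ on $\Sigma^{\mathbf N}$.

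We show first that $\nu$ is carried by $A$. Suppose instead that $\nu(\Sigma^{\mathbf N}\setminus A)>c>0$. Analytic sets are measurable. So we can choose $m_1,m_2,\dots$ successively such that, for each $k$, those $\sigma\notin A$ which have a witness $u$ with $u_i\le m_i$ for $i\le k$ form a set of measure greater than $c$. Put

$$S_k:=\{s\in\Sigma^k:(s,u)\in R\text{ for some }u\le(m_1,\dots,m_k)\},$$

the inequality being coordinatewise. The cylinders determined by $S_k$ have total measure greater than $c$.

By (5.3) there are $n_1<n_2<\cdots$ and $f_i\in G$ such that

$$k_{n_i}\ge m_i,\qquad\langle f_i,h_{n_i}\rangle>c,\qquad\operatorname{supp}f_i\subset\operatorname{supp}h_{n_i}\cap\bigcup_{s\in S_i}\mathcal T_s .$$

For any $\sigma$, the set $J:=\{i:\sigma|i\in S_i\}$ is an initial segment of $\mathbf N$, and $\{k_{n_i}:i\in J\}\in\mathcal M_\sigma$. If $i\notin J$, then $f_i$ vanishes along $\sigma$. Hence (5.1) shows that $f:=\frac12\sum f_i$ lies in $G$. But $\langle f,h_{n_i}\rangle>c/2$ for all $i$, which contradicts weak convergence to zero.

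Compact subsets of $A$ are countable, because $|A|<2^{\aleph_0}$. By regularity of $\nu$, there is therefore a finite $F\subset A$ with $\nu(\Sigma^{\mathbf N}\setminus F)<\epsilon$. Put

$$v_n:=h_n1_{\mathcal T\setminus\mathcal T(F)},\qquad U_l:=\bigcup_{\sigma\in F}\mathcal T_{\sigma|l}.$$

For every $l$ we have $\lim_n\|h_n1_{\mathcal T\setminus U_l}\|<\epsilon$.

Suppose $\limsup\|v_n\|>2\epsilon$. We can then choose $l_i$ and $n_i$ alternately so that $y_i:=v_{n_i}1_{U_{l_i}}$ has norm greater than $\epsilon$, and $l_i$ exceeds all levels in the supports of the earlier $y_j$. The predecessors of length at most $l_i$ of a node in $\operatorname{supp}y_i$ belong to $\mathcal T(F)$, so they lie in no earlier support. By (5.3), $(y_i)$ is equivalent to the basis of $\ell_1$.

However, the $y_i$ are restrictions of terms of a disjointly supported weakly null sequence. By unconditionality they are weakly null. This contradiction proves the lemma. ∎

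*Proof of Theorem* 5.1. (i) For $\tau\in\Delta$, let $\phi(\tau)$ be the characteristic function of the set of nodes whose first component differs from the corresponding initial segment of $\tau$ exactly in its last digit. Each branch meets this set at most once, so $\phi(\tau)\in G$. The map $\phi$ is bounded and coordinatewise continuous, hence weak\* continuous.

If $V=L$, every $\tau$ is the first component of some $\sigma\in A$. By Lemma 3 and (5.2), $h_n:=e_{\sigma|n}$ is weakly null, and $\langle\phi(\tau^n),h_n\rangle=1$. Now apply (4.2), Proposition 4.1 and Theorem 4.1.

(ii) Here $|A|\le\aleph_1<2^{\aleph_0}$. Let $Q\subset E^*$ be nonempty and weak\* compact; it is metrizable. For $\sigma\in A$, Lemma 3 shows that the restriction map $Q\to X_\sigma^*$ is the pointwise norm limit of its finite truncations, which are continuous. By Baire's theorem it is norm continuous at every point of a dense $G_\delta$ set. By MA these sets, being fewer than $2^{\aleph_0}$, have a common point $x^*$.

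Suppose $x^*$ is not a Mackey point. By the Eberlein–Šmulian theorem there are $x_n^*\to x^*$ in $Q$ and a weakly null $(h_n)$ with $\langle x_n^*-x^*,h_n\rangle\ge1$. Pass to the subsequence given by Lemma 4.

For finite $F\subset A$, the sequence $h_n1_{\mathcal T(F)}$ is a sum of bounded sequences from the spaces $X_\sigma$, $\sigma\in F$. So $\langle x_n^*-x^*,h_n1_{\mathcal T(F)}\rangle\to0$. Lemma 4 now gives $1\le2\epsilon\operatorname{diam}Q$ for every $\epsilon>0$, which is impossible. Thus $E$ has the Mackey point property, and Theorem 4.1 applies.

(iii) Now $A$ is uncountable. Suppose that an equivalent norm $q$ is weak Hadamard differentiable away from zero. Put

$$\rho(x,t,w):=q(x+tw)+q(x-tw)-2q(x),\qquad\rho_\sigma(x,t):=\sup_n\rho(x,t,e_{\sigma|n}).$$

For $\sigma\in A$ and $x\ne0$, Lemma 3 gives $\rho_\sigma(x,t)=o(t)$.

The functions $\rho_\sigma$ are uniformly Lipschitz on the separable space $E\times\mathbf R$, so their pointwise topology is separable and metrizable. As $A$ is uncountable, there are $\sigma\in A$ and $\sigma_j\in A\setminus\{\sigma\}$ such that $\sigma_j\to\sigma$ and $\rho_{\sigma_j}\to\rho_\sigma$ pointwise. Let $s_j$ be the first node of $\sigma_j$ off the branch $\sigma$. We may suppose these nodes distinct, and they are then incomparable. By (5.3), $(e_{s_j})$ is isometrically the basis of $\ell_1$.

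Given $x\neq0$ and $\epsilon>0$, choose $t>0$ with $\rho_\sigma(x,t)<\epsilon t$. Then $\rho(x,t,e_{s_j})\le\epsilon t$ for all but finitely many $j$. By convexity and Gateaux differentiability, decreasing $t$ makes this true for all $j$. Since $\rho$ is even and convex in $w$, it follows that $\rho(x,t,w)\le\epsilon t$ throughout the unit ball of the closed span of the $e_{s_j}$.

So $q$ induces an equivalent Fréchet differentiable norm on $\ell_1$. This is impossible, because $\ell_1$ is not an Asplund space [**9**]. ∎

COROLLARY 5.1. *If ZFC is consistent, it does not decide whether* (0.1) *holds for all closed subsets of $E$. It is then also consistent that a separable space satisfies* 1)–9) *and has no equivalent weak Hadamard smooth norm.*

*Proof.* Both $V=L$ and $\mathrm{MA}+\neg\mathrm{CH}+(\omega_1^L=\omega_1)$ are consistent relative to ZFC. The second holds after the usual countable chain condition forcing for Martin's axiom over $L$; see [**12**]. Apply Theorem 5.1. ∎

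We do not know whether a separable space as in the second assertion can be found in ZFC alone.
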